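# CRITICAL MULTIPLIERS AND THE LEAST EXACT PENALTY PARAMETER IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Consider a local solution of a nonlinear program whose functions are twice differentiable at that point, and the penalty function formed with an absolute norm of the constraint violation. From the first and second derivatives at the solution we define numbers $\beta\le\gamma$ in $[0,\infty]$, the second through the dual norms of certain critical Lagrange multipliers. We prove that the least exact penalty parameter lies between them, with no constraint qualification and no second order sufficient condition. When $\beta$ is finite, every value in $[\beta,\gamma]$ is attained by a problem with the same derivatives and a strict local solution. Its functions are continuously differentiable and twice differentiable at the solution, but its objective need not be $C^2$. For this class of functions we obtain the weakest condition on the first two derivatives of the constraints under which the Karush–Kuhn–Tucker conditions at a local solution imply exactness. For arbitrary constraint gradients and almost all constraint Hessians, the least parameter equals $\beta$.

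*Key words:* Nonlinear Programming, Exact Penalty Functions, Critical Multipliers, Constraint Qualification, Second Order Conditions.

## 1. Introduction

The subject of this paper is the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0, \tag{1.1}$$

with $x\in\mathbf R^n$, $g(x)\in\mathbf R^m$ and $h(x)\in\mathbf R^k$, together with its penalty function

$$P(x,\alpha):=f(x)+\alpha\|g(x)_+,h(x)\|. \tag{1.2}$$

At a local solution $\bar x$, the *least exact penalty parameter* is

$$\alpha^*:=\inf\{\alpha\ge0\mid \bar x\text{ is a local minimum of }P(\cdot,\alpha)\},$$

with $\inf\emptyset=\infty$. The penalty is *exact* if $\alpha^*<\infty$. Throughout, $f,g,h$ are differentiable near $\bar x$ and twice differentiable at $\bar x$. The norm is *absolute*, meaning that it depends only on the absolute values of the components, as the weighted $p$-norms do. Its dual norm $\|\cdot\|'$ is then absolute too.

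Finiteness of $\alpha^*$ does not depend on the norm. Han and Mangasarian [15] also apply to the norm an outer function $Q$ with $Q(0)=0$ and $0<Q'(0+)<\infty$. This only divides $\alpha^*$ by $Q'(0+)$, so we omit it.

The two principal results of [15] are as follows. The penalty is exact at a strict local solution satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) of [19], for continuously differentiable functions [15, Theorem 4.4]. If a multiplier $\lambda$ satisfies McCormick's second order sufficient condition, then $\alpha^*\le\|\lambda\|'$ [15, Theorem 4.6].

Both results have since been extended. Strictness is unnecessary, the largest dual norm of a multiplier bounds $\alpha^*$ under MFCQ, and the multiplier in the sufficient condition may depend on the direction; see [7, 9, 17]. MFCQ can be replaced by a local error bound [10, 17], for which many criteria are known [4, 5, 12]; see also [6]. Avakov, Arutyunov and Izmailov [3] obtained exactness for 2-regular equality constraints, where both the error bound and second order sufficiency can fail. Theirs is the earlier result closest to ours. Finally, exactness is equivalent to calmness of the problem [8], and $\alpha^*$ can be written as an upper limit of difference quotients [10, Theorem 2.3]. These last two descriptions require the functions on a whole neighborhood of $\bar x$.

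We determine exactly what the first and second derivatives at $\bar x$ imply about $\alpha^*$. Translate so that $\bar x=0$ and $f(0)=0$. Delete the inactive inequalities, which have zero multipliers and do not affect $P$ near $0$. Put $c=(g,h)$, so that $c(0)=0$, and let

$$p=\nabla f(0),\quad A=\nabla c(0),\quad B_0=\nabla^2f(0),\quad B_i=\nabla^2c_i(0),$$

$$B(\lambda)=\sum_{i=1}^{m+k}\lambda_iB_i,\qquad H(\lambda)=B_0+B(\lambda).$$

With $K=\mathbf R^m_-\times\{0\}$ and $U=\mathbf R^m_+\times\mathbf R^k$, the set of Karush–Kuhn–Tucker multipliers and the critical cone are

$$\Lambda=\{\lambda\in U\mid p+\lambda A=0\},\qquad C=\{d\mid Ad\in K,\ pd\le0\}.$$

Let $\Lambda_\alpha=\{\lambda\in\Lambda\mid\|\lambda\|'\le\alpha\}$ and

$$\beta:=\inf\{\alpha\ge 0\mid\text{for each }d\in C\text{ some }\lambda\in\Lambda_\alpha\text{ has }dH(\lambda)d\ge0\}. \tag{1.3}$$

Next define

$$D:=\{d\in C\setminus\{0\}\mid dH(\lambda)d\le0\text{ for all }\lambda\in\Lambda\},$$

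$$M(d):=\{\lambda\in\Lambda\mid dH(\lambda)d=0,\ \ dH(\lambda)z\ge0\text{ for all }z\in C\},$$

$$\gamma:=\sup\big(\{\beta\}\cup\{\|\lambda\|'\mid d\in D,\ \lambda\in M(d)\}\big). \tag{1.4}$$

Thus $D$ consists of the directions in which second order sufficiency fails for every multiplier. Membership in $M(d)$ says that $-H(\lambda)d$ is normal to $C$ at $d$, so that $\lambda$ is a *critical multiplier* in the sense of Izmailov and Solodov [18].

Our principal result, Theorems 4.2 and 4.3, is that

$$\beta\le\alpha^*\le\gamma$$

at every local solution, and that for finite $\beta$ all values in $[\beta,\gamma]$ occur among problems with the given derivatives. Consequently the derivatives at a local solution guarantee exactness if and only if $\gamma<\infty$, and no bound based on them alone can improve on $\gamma$. The inequality $\beta\le\alpha^*$ and the case $D=\emptyset$ belong to the known second order theory [7, 9, 17, 21]. The contribution here is the upper bound when $D\ne\emptyset$, its converse, and their consequences.

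Two restrictions should be kept in mind. We use second derivatives at the solution, which [15, Theorem 4.4] does not; Remark 4.7 explains why. Also, optimality is proved for continuously differentiable functions that are twice differentiable at the solution. We do not claim it for the smaller classes of $C^2$ or analytic problems.

Section 2 introduces a second order constraint qualification. Section 3 collects the second order lemmas. Section 4 proves the principal result and then shows, in Theorem 4.4, that the qualification of Section 2 is the weakest of its kind.

Vectors are rows or columns as the context requires, $|\cdot|$ is the Euclidean norm, $A_i$ is the $i$th row of $A$, and $q_i(d)=dB_id$ for $1\le i\le m+k$. We write $P(x,\alpha)=f(x)+\alpha r(c(x))$, where

$$r(y):=\|(y_1)_+,\dots,(y_m)_+,y_{m+1},\dots,y_{m+k}\|=\max\{\lambda y\mid\lambda\in U,\ \|\lambda\|'\le1\}. \tag{1.5}$$

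The second equality holds because the norm is absolute. In particular, $r$ is sublinear and $|r(y)-r(y')|\le\|y-y'\|$.

## 2. Two forms of a second order constraint qualification

Call $(d,w)\in\mathbf R^n\times\mathbf R^n$ a *feasible pair* if $d\ne0$, $Ad\in K$, and for every $i$ in $S(d):=\{i\mid A_id=0\}$,

$$A_iw+q_i(d)\le0\ \text{ if }i\le m,\qquad A_iw+q_i(d)=0\ \text{ if }i>m. \tag{2.1}$$

Let $J=J(d,w)$ be the set of $i\in S(d)$ for which $A_iw+q_i(d)=0$. It contains all the equality indices. Let $X_J$ be the span of $\{A_i\mid i\in J\}$.

**Definition 2.1.** The constraints satisfy *CQ2* at $0$ if there is no feasible pair for which the system

$$\mu_i=0\ \ (i\notin J),\qquad \mu A=0,\qquad B(\mu)d\in X_J \tag{2.2}$$

has a nonzero solution $\mu\in U$. They satisfy *strong CQ2* if the same holds with $\mathbf R^{m+k}$ in place of $U$.

MFCQ says that $\mu A=0$ has no nonzero solution in $U$, so it implies CQ2. Gfrerer's second order condition for an error bound [12] requires $dB(\mu)d<0$ for all such solutions and all $d\neq0$ with $Ad\in K$. It too implies CQ2, since (2.2) forces $dB(\mu)d=0$.

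For $m=0$, both forms reduce to Avakov's 2-regularity [2]. Extensions of 2-regularity to inequalities appear in [1, 13]. In particular, strong CQ2 is essentially the 2-LICQ of Gfrerer and Outrata [13], required in all directions.

**Theorem 2.2** (Primal form of CQ2). *CQ2 holds if and only if, for every feasible pair, the linear forms*

$$T_i(y,z)=A_iy+dB_iz,\qquad i\in J,\quad (y,z)\in\mathbf R^n\times X_J^\perp,$$

*have the following properties: those with $i>m$ are linearly independent, and they vanish at some point where all those with $i\le m$ are negative.*

**Proof.** For $\mu$ vanishing outside $J$, system (2.2) says exactly that $\sum_{i\in J}\mu_iT_i=0$. Now apply to the forms $T_i$ the equivalence of the primal and dual statements of MFCQ [15, (2.1) and (2.2)]. ∎

However degenerate the gradients may be, failure of CQ2 is exceptional.

**Theorem 2.3** (Strong CQ2 holds for almost all Hessians). *Fix any matrix $A$. Strong CQ2 holds for all tuples $B=(B_1,\dots,B_{m+k})$ of symmetric matrices outside a set of Lebesgue measure zero.*

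**Proof.** There are finitely many index sets $J$, so it suffices to treat one. We may assume that $X_J^\perp$ and $Z=\{\mu\mid\mu A=0,\ \mu_i=0\text{ for }i\notin J\}$ are both nonzero. Let $\mu^1,\dots,\mu^s$ be a basis of $Z$, and define

$$G(d,B)=(\mu^1q(d),\dots,\mu^sq(d)),\qquad d\in X_J^\perp\setminus\{0\}.$$

For $d\ne0$ the linear map $B\mapsto q(d)$ is onto, so $G$ is a submersion. By the transversality theorem [14, Chapter 2], zero is a regular value of $G(\cdot,B)$ for almost every $B$.

Suppose that (2.2) has a nonzero solution $\mu$ at a feasible pair with index set $J$. Then $d\in X_J^\perp$, and $G(d,B)=0$ because $\mu^\nu q(d)=\mu^\nu(Aw+q(d))=0$ for each $\nu$. The relation $B(\mu)d\in X_J$ says that the derivative of $G(\cdot,B)$ at $d$ is not onto. Hence $B$ belongs to the exceptional null set. ∎

## 3. Second order conditions and critical multipliers

When $\Lambda\ne\emptyset$, let $\lambda^0$ be a multiplier of least dual norm $\alpha_0$, and put

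$$\psi(d,\alpha):=\max\{dH(\lambda)d\mid\lambda\in\Lambda_\alpha\},\qquad d\in\mathbf R^n,\ \alpha\ge\alpha_0.$$

For $d\in C$ and $\lambda\in\Lambda$ we have $0\ge pd=-\lambda Ad\ge0$. Therefore

$$pd=0,\qquad\lambda_i=0\ \text{ for }i\notin S(d). \tag{3.1}$$

If $\beta<\infty$, then $\Lambda\neq\emptyset$, $\beta\ge\alpha_0$, and compactness gives $\psi(\cdot,\beta)\ge0$ on $C$.

We shall use the following minimax theorem [20, Corollary 37.3.2]. For a function affine in each argument on a product of two nonempty closed convex sets, one of them compact, the infimum and supremum may be interchanged.

The first two lemmas are standard in composite optimization [9, 17, 21]. We prove them under our differentiability assumptions.

**Lemma 3.1.** *Let $x$ be a local minimum of $\varphi+\alpha\, r\circ c$, where $\alpha\ge 0$ and $\varphi,c$ are differentiable at $x$. Then some $\lambda\in U$ with $\|\lambda\|'\le\alpha$ satisfies $\nabla\varphi(x)+\lambda\nabla c(x)=0$. If $x$ is infeasible, $\lambda$ can be chosen with $\|\lambda\|'=\alpha$.*

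**Proof.** Let $V=\{\lambda\in U\mid\|\lambda\|'\le\alpha,\ \lambda c(x)=\alpha r(c(x))\}$. By (1.5), the directional derivative at $x$ is the support function of the compact convex set $\{\nabla\varphi(x)+\lambda\nabla c(x)\mid\lambda\in V\}$. It is nonnegative, so the set contains zero. The last assertion follows from $\alpha r(c(x))=\lambda c(x)\le\|\lambda\|'r(c(x))$. ∎

**Lemma 3.2.** *Let $\Lambda\ne\emptyset$ and $\alpha>\alpha_0$. Then*

$$\liminf_{t\downarrow0,\ x/t\to d}\frac{2P(x,\alpha)}{t^2}=\begin{cases}\psi(d,\alpha)&\text{if }d\in C,\\+\infty&\text{if }d\notin C.\end{cases}$$

**Proof.** The quotient $P(x,\alpha)/t$ tends to $pd+\alpha r(Ad)$. Since $pd=-\lambda^0Ad\ge-\alpha_0r(Ad)$, this limit is positive if $Ad\notin K$. It is also positive if $Ad\in K$ and $pd>0$. This settles the case $d\notin C$.

Let $d\in C$. For every $\lambda\in\Lambda_\alpha$,

$$P(x,\alpha)\ge f(x)+\lambda c(x)=\tfrac12xH(\lambda)x+o(|x|^2), \tag{3.2}$$

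so the lower limit is at least $\psi(d,\alpha)$.

For the reverse inequality take $x=td+\frac12t^2w$. The constraints with $i\notin S(d)$ are strictly satisfied for small $t$. Expanding $f$ and the other constraints, and using $pd=0$, we get

$$\frac{2P(x,\alpha)}{t^2}\to\max_{\lambda\in V}\,[\,dH(\lambda)d+(p+\lambda A)w\,],$$

where $V=\{\lambda\in U\mid\|\lambda\|'\le\alpha,\ \lambda_i=0\text{ for }i\notin S(d)\}$. By the minimax theorem, the infimum of this limit over $w$ is the maximum of $dH(\lambda)d$ over $V\cap\Lambda$. By (3.1), $V\cap\Lambda=\Lambda_\alpha$. ∎

Let $f^0,c^0$ be the second order Taylor polynomials of $f,c$ at $0$. Our examples will be modifications of the problem with constraints $c^0$ and objective

$$f^1(x):=f^0(x)+|x|^{5/2}.$$

**Lemma 3.3.** *If $\beta<\alpha<\infty$, then $f^1(x)+\alpha r(c^0(x))\ge\frac12|x|^{5/2}$ near $0$.*

**Proof.** Put $P^0=f^0+\alpha\, r\circ c^0$. It suffices to show that $P^0(x)\ge-O(|x|^3)$ at the points where $P^0(x)\le0$. For $\lambda\in\Lambda$ we have the identity $f^0(x)+\lambda c^0(x)=\frac12xH(\lambda)x$, and hence

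$$P^0(x)\ge\tfrac12\psi(x,\beta)+(\alpha-\beta)r(c^0(x)).$$

At the points in question, therefore, $r(c^0(x))=O(|x|^2)$ and $f^0(x)\le0$. Thus $r(Ax)+(px)_+=O(|x|^2)$. Hoffman's theorem [16] bounds the distance to the polyhedron $C$ by a constant times this residual, so some $z\in C$ has $|x-z|=O(|x|^2)$. Then

$$2P^0(x)\ge\psi(x,\beta)\ge\psi(z,\beta)-O(|x|^3)\ge-O(|x|^3).\qquad∎$$

**Lemma 3.4.** *Let $\beta<\infty$. For each $d\in D$, the set $M(d)$ is convex and meets $\Lambda_\beta$. Consequently every number in $(\beta,\gamma)$ is the dual norm of a member of some $M(d)$ with $d\in D$.*

**Proof.** Convexity is clear. Since $\psi(d,\beta)=0$, the compact convex set $V=\{\lambda\in\Lambda_\beta\mid dH(\lambda)d=0\}$ is nonempty. For $z\in C$ and $s>0$, choose $\lambda_s\in\Lambda_\beta$ with

$$0\le(d+sz)H(\lambda_s)(d+sz)=dH(\lambda_s)d+2s\,dH(\lambda_s)z+O(s^2).$$

Because $dH(\lambda_s)d\le0$, any accumulation point $\lambda$ as $s\downarrow0$ belongs to $V$ and satisfies $dH(\lambda)z\ge0$. Thus $\inf_{z\in C}\max_{\lambda\in V}dH(\lambda)z\ge0$. The minimax theorem and compactness of $V$ give one $\lambda\in V$ that serves for all $z\in C$, and this $\lambda$ is in $M(d)$. The last assertion follows from continuity of the norm along segments. ∎

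**Lemma 3.5.** *Let $\Lambda\ne\emptyset$ and $d\in D$. Let $\xi\in\mathbf R^n$ satisfy $\xi d=0$ and $\xi z\ge0$ for all $z\in C$. Then there is a feasible pair $(d,w)$, with index set $J$, such that:*

(i) *$\xi+\tau p+\eta A=0$ for some $\tau\ge0$ and some $\eta\in U$ vanishing outside $J$;*

(ii) *every $\lambda$ maximizing $dH(\lambda)d$ over $\Lambda$ vanishes outside $J$;*

(iii) *$\xi\in X_J$.*

**Proof.** The linear program of maximizing $\lambda q(d)$ over $\Lambda$ is feasible, and it is bounded because $d\in D$. Let $\sigma$ be its value. By (3.1), its dual is to minimize $pw$ subject to (2.1). Both programs therefore have solutions. The dual solution set $W$ is given by (2.1) and $pw\le\sigma$.

A recession direction $z$ of $W$ satisfies $pz\le0$, $A_iz\le0$ for $i\in S(d)$, and $A_iz=0$ for $i>m$. Hence $d+\epsilon z\in C$ for small $\epsilon>0$, which gives $\xi z\ge0$. The linear function $\xi w$ thus attains its minimum over the polyhedron $W$ at some $w$.

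The optimality conditions for this minimization are (i). Complementary slackness in the first pair of programs is (ii). Finally, (ii) gives $p=-\lambda A\in X_J$, and then (i) gives (iii). ∎

## 4. Exact penalty parameters

As in the proof of [15, Theorem 4.4], we examine infeasible minimum points near the solution. Here they are produced by a perturbation in the manner of Ekeland [11], small enough that the second derivatives survive in the limit. The passage to the limit is of the kind used to characterize noncritical multipliers by error bounds [18].

**Theorem 4.1** (An insufficient parameter is the norm of a multiplier). *Let $0$ be a local solution of (1.1), let $\Lambda\ne\emptyset$, and let $\alpha_0<\alpha<\alpha^*$. Then there are $\lambda\in\Lambda$ with $\|\lambda\|'=\alpha$, a unit vector $d\in C$, and $\theta\ge0$ such that*

$$dH(\lambda)d=\psi(d,\alpha)=-\theta,\qquad (H(\lambda)d+\theta d)z\ge0\ \text{ for all }z\in C. \tag{4.1}$$

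*Moreover, $d=\lim x^j/|x^j|$ for a sequence $x^j\to0$ with $P(x^j,\alpha)<0$.*

**Proof.** The function $P(\cdot,\alpha)$ takes negative values arbitrarily near $0$. Together with (3.2), this shows that

$$\theta:=-\liminf_{x\to0}2P(x,\alpha)/|x|^2$$

is finite and nonnegative. Choose $y^j\to0$ realizing this lower limit with $P(y^j,\alpha)<0$. Put $t_j=|y^j|$ and $\Phi(x)=P(x,\alpha)+\frac12\theta|x|^2$.

We have $\Phi(y^j)=o(t_j^2)$, and $\Phi\ge-o(t_j^2)$ uniformly on the ball $|x-y^j|\le t_j/2$. So there are positive $\epsilon_j\to0$ with $\Phi\ge\Phi(y^j)-\epsilon_j^2t_j^2$ on that ball. Let $x^j$ minimize $\Phi(x)+\epsilon_j|x-y^j|^2$ over the ball. Then

$$\Phi(x^j)\le\Phi(y^j),\qquad|x^j-y^j|^2\le\epsilon_jt_j^2,\qquad 2P(x^j,\alpha)/t_j^2\to-\theta. \tag{4.2}$$

For large $j$, the point $x^j$ is interior to the ball and $P(x^j,\alpha)<0$. The latter follows from the first relation of (4.2) if $\theta=0$, and from the third if $\theta>0$. Since $0$ is a local solution, $x^j$ is infeasible. Lemma 3.1 gives $\lambda^j\in U$ with $\|\lambda^j\|'=\alpha$ and

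$$\nabla f(x^j)+\lambda^j\nabla c(x^j)+\theta x^j+2\epsilon_j(x^j-y^j)=0.$$

Along a subsequence, $\lambda^j\to\lambda$ and $x^j/t_j\to d$ with $|d|=1$. Expanding the gradients at $0$ yields

$$p+\lambda^jA+t_j(H(\lambda)d+\theta d)=o(t_j). \tag{4.3}$$

In particular $\lambda\in\Lambda$. By (4.2) and Lemma 3.2, $d\in C$ and $\psi(d,\alpha)\le-\theta$.

Multiply (4.3) by $z\in C$. Since $pz=0$ and $\lambda^jAz\le0$, division by $t_j$ gives the inequality in (4.1). With $z=d$ we obtain $-\theta\le dH(\lambda)d\le\psi(d,\alpha)\le-\theta$. ∎

**Theorem 4.2** (Bounds on the least exact penalty parameter). *Let $0$ be a local solution of (1.1) at which $f,g,h$ are twice differentiable, and let the norm in (1.2) be absolute. Then*

$$\beta\le\alpha^*\le\gamma.$$

*In particular, $0$ is a local minimum of $P(\cdot,\alpha)$ for every $\alpha>\gamma$. This minimum is strict if $0$ is a strict local solution.*

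**Proof.** Suppose $0$ is a local minimum of $P(\cdot,\alpha)$. Lemma 3.1 gives $\Lambda_\alpha\ne\emptyset$. For each $\alpha'>\alpha$, the point $0$ is also a local minimum of $P(\cdot,\alpha')$, so Lemma 3.2 gives $\psi(\cdot,\alpha')\ge0$ on $C$. Hence $\beta\le\alpha^*$.

Suppose next that $\gamma<\alpha<\alpha^*$. Then $\alpha_0\le\beta<\alpha$, and Theorem 4.1 supplies $\lambda,d,\theta$. Since $\psi(d,\alpha)\ge\psi(d,\beta)\ge0$, we have $\theta=0$ and $\psi(d,\alpha)=0$.

We claim that $d\in D$. Take $\lambda'\in\Lambda_\beta$ with $dH(\lambda')d\ge0$. If some $\lambda''\in\Lambda$ had $dH(\lambda'')d>0$, then $(1-s)\lambda'+s\lambda''$ would belong to $\Lambda_\alpha$ for small $s>0$, giving $\psi(d,\alpha)>0$. This proves the claim. Now (4.1) says that $\lambda\in M(d)$, so $\alpha=\|\lambda\|'\le\gamma$, a contradiction.

For strictness, take $\alpha^*<\alpha'<\alpha$. Near $0$ we have $P(x,\alpha)>P(x,\alpha')\ge0$ at infeasible points, and $P(x,\alpha)=f(x)>0$ at feasible points $x\ne0$. ∎

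Under McCormick's condition with multiplier $\lambda$, the set $D$ is empty and $\alpha^*=\beta=\gamma\le\|\lambda\|'$. For absolute norms this recovers [15, Theorem 4.6]. We next show that the derivatives impose no further restriction on $\alpha^*$.

**Theorem 4.3** (Every value between the bounds occurs). *Let $p,A,B_0,\dots,B_{m+k}$ be given with $\beta<\infty$, and let $a\in[\beta,\gamma]$, where $a=\infty$ is allowed if $\gamma=\infty$. There is a problem (1.1) with these derivatives at $0$ for which $0$ is a strict local solution and $\alpha^*=a$. Its constraints are $C^2$, and its objective is $C^1$ and twice differentiable at $0$.*

**Proof.** For $a=\beta$, take $(f^1,c^0)$ and use Lemma 3.3 and Theorem 4.2. Now let $a>\beta$ and fix $\alpha'\in(\beta,a)$. We modify $(f^1,c^0)$ on a sequence of balls approaching $0$, so that on each ball a prescribed parameter suffices and is almost necessary.

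*Step 1: an infeasible point with a prescribed multiplier.* Fix a unit vector $d\in D$ and $\lambda\in M(d)$ with $\|\lambda\|'>\alpha'$. Apply Lemma 3.5 with $\xi=H(\lambda)d$ to obtain $w,J,\tau,\eta$. Since $dH(\lambda)d=0$ is the maximum over $\Lambda$, the multiplier $\lambda$ vanishes outside $J$.

In Steps 1–3, $t>0$ is sufficiently small and all constants are independent of $t$. Put

$$x_t=td+\tfrac12t^2w,\qquad\lambda_t=(1-t\tau)\lambda+t\eta,\qquad a_t=\|\lambda_t\|'.$$

Then $\lambda_t\in U$ vanishes outside $J$, $a_t>\alpha'$, and $a_t\to\|\lambda\|'$. By Lemma 3.5(i),

$$p+\lambda_tA=-tH(\lambda)d. \tag{4.4}$$

The definition of $J$ gives $c_i^0(x_t)=O(t^3)$ for $i\in J$. Every $i\notin J$ is an inequality index with $c^0_i(x_t)<0$.

Choose $y_t$ with $\|y_t\|=1$ and $\lambda_ty_t=a_t$. Since the norm is absolute, we may take $y_t$ to vanish outside $J$. By (1.5), $r(y_t)=1$. Let $b_t$ have components $t^3(y_t)_i-c_i^0(x_t)$ for $i\in J$ and zero otherwise, and put $\hat c=c^0+b_t$. Then

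$$b_t=O(t^3),\qquad r(\hat c(x_t))=t^3,\qquad\lambda_t\hat c(x_t)=a_tt^3. \tag{4.5}$$

*Step 2: making this point a minimum of the penalty.* Put

$$\Omega_t=\{x\mid|x-x_t|\le t/4\},\qquad\rho=|x-x_t|,\qquad\delta=t^{5/2}.$$

On $\Omega_t$ we have $t/2<|x|<2t$. By (4.4), the function $G=f^1+\lambda_t\hat c$ equals

$$G(x)=-t\,dH(\lambda)x+\tfrac12xH(\lambda_t)x+|x|^{5/2}+\lambda_tb_t.$$

Using $dH(\lambda)d=0$, we find that $G(x_t)=O(\delta)$ and $\nabla G(x_t)=O(t^{3/2})$. The Hessian of $G$ on $\Omega_t$ is bounded independently of $t$. Let $\ell_t$ be the first order Taylor polynomial of $G$ at $x_t$, so that $\ell_t=O(\delta)$ on $\Omega_t$.

The function $E=f^1-\ell_t+a_t\,r\circ\hat c$ vanishes at $x_t$, by (4.5). For some constant $N>0$ it has two lower bounds on $\Omega_t$:

$$E\ge G-\ell_t\ge-N\rho^2,$$

$$E\ge f^1+\alpha'\,r\circ c^0-|\ell_t|-a_t\|b_t\|\ge-N\delta.$$

The first uses (1.5), and the second uses Lemma 3.3. Define

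$$\varphi_t=-\ell_t+4N\frac{\rho^2\delta}{\rho^2+\delta}+t^4.$$

The fraction is at least $\frac12\min\{\rho^2,\delta\}$. Therefore

$$f^1+\varphi_t+a_t\,r\circ\hat c\ \ge\ N\min\{\rho^2,\delta\}+t^4\quad\text{on }\Omega_t, \tag{4.6}$$

with equality at $x_t$. The fraction is also at most $\delta$, and its gradient has norm $2\rho\delta^2/(\rho^2+\delta)^2\le\delta^{1/2}$. Hence $\varphi_t=O(t^{5/2})$ and $\nabla\varphi_t=O(t^{5/4})$ on $\Omega_t$.

*Step 3: localization.* Let $\chi:\mathbf R^n\to[0,1]$ be smooth, equal to one for $|u|\le1/8$, and compactly supported in $|u|<1/4$. Put

$$\chi_t(x)=\chi((x-x_t)/t),\qquad f_t=f^1+\chi_t\varphi_t,\qquad c_t=c^0+\chi_tb_t.$$

We claim that

$$f_t+a_t\,r\circ c_t>0\quad\text{on }\Omega_t. \tag{4.7}$$

For $\rho\le t/8$ this follows from (4.6). For $\rho\ge t/8$ we have $\rho^2\ge\delta$, and $r\circ c_t$ differs from both $r\circ\hat c$ and $r\circ c^0$ by $O(t^3)$. Thus (4.6) and Lemma 3.3 give

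$$f_t+a_t\,r\circ c_t\ge\chi_tNt^{5/2}+\tfrac12(1-\chi_t)(t/2)^{5/2}-O(t^3)>0,$$

which proves the claim. From (4.5) and equality in (4.6) we also have, for every $\alpha$,

$$f_t(x_t)+\alpha r(c_t(x_t))=t^4-(a_t-\alpha)t^3. \tag{4.8}$$

The modification $\chi_t\varphi_t$ is $O(t^{5/2})$, with gradient $O(t^{5/4})$. The modification $\chi_tb_t$ is $O(t^3)$, with first derivatives $O(t^2)$ and second derivatives $O(t)$.

*Step 4: assembling the problem.* By Lemma 3.4, there are unit vectors $d^j\in D$ and multipliers $\lambda^j\in M(d^j)$, $j\ge1$, with $\alpha'<\|\lambda^j\|'\to a$. Carry out Steps 1–3 for each $j$. Choose $t=t_j$ successively, so small that:

- $t_{j+1}<t_j/4$, which makes the balls disjoint;
- the resulting parameter $a_j$ differs from $\|\lambda^j\|'$ by at most $1/j$;
- both modifications are bounded by $t_j^2/j$, and their first derivatives by $t_j/j$;
- the second derivatives of the constraint modification are bounded by $1/j$.

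Add all the modifications to $(f^1,c^0)$. Their sum is smooth away from $0$, is $o(|x|^2)$, and has first derivatives $o(|x|)$. The second derivatives of its constraint part tend to zero at $0$. The resulting problem therefore has the stated smoothness and the prescribed derivatives.

Let $\tilde P$ be its penalty function. By (4.7), $\tilde P(\cdot,a_j)>0$ on the $j$th ball. By Lemma 3.3, $\tilde P(x,\alpha')>0$ at all other small $x\ne0$. Hence $0$ is a strict local solution. Since $a_j\to a$, it is a local minimum of $\tilde P(\cdot,\alpha)$ for each $\alpha>a$. For $\alpha<a$, (4.8) shows that $\tilde P(\cdot,\alpha)$ is negative at the center of the $j$th ball for all large $j$. Thus $\alpha^*=a$. ∎

We now turn to hypotheses on the constraints alone. Exactness always requires $\Lambda\ne\emptyset$, by Lemma 3.1. The next theorem identifies the constraint derivatives for which this requirement suffices.

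**Theorem 4.4** (CQ2 is the weakest second order qualification for exactness). *Consider problems whose functions are twice differentiable at $0$.*

(a) *If $0$ is a local solution and CQ2 holds, then the penalty is exact if and only if $\Lambda\ne\emptyset$.*

(b) *If $0$ is a local solution and strong CQ2 holds, then $\alpha^*=\beta$.*

(c) *If CQ2 fails, there is a problem with continuously differentiable functions and the same $A,B_1,\dots,B_{m+k}$ for which $0$ is a strict local solution and $\Lambda\ne\emptyset$, but the penalty is not exact.*

**Proof.** (a) Suppose that $\Lambda\ne\emptyset$ and $\alpha^*=\infty$. For every $\alpha>\alpha_0$, Theorem 4.1 gives $\lambda_\alpha,d_\alpha,\theta_\alpha$. The numbers $\theta_\alpha$ are bounded, since $0\le\theta_\alpha\le-d_\alpha H(\lambda^0)d_\alpha$. Along a sequence $\alpha\to\infty$ we have $d_\alpha\to d\in C$ and $\lambda_\alpha/\alpha\to\mu\in U$, with $|d|=1$, $\|\mu\|'=1$ and $\mu A=0$.

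For each fixed $\lambda\in\Lambda$, (4.1) gives $d_\alpha H(\lambda)d_\alpha\le0$ once $\alpha\ge\|\lambda\|'$. Hence $d\in D$. Dividing (4.1) by $\alpha$ and passing to the limit gives

$$dB(\mu)d=0,\qquad dB(\mu)z\ge0\ \text{ for all }z\in C.$$

Lemma 3.5 with $\xi=B(\mu)d$ supplies a feasible pair $(d,w)$ with $B(\mu)d\in X_J$.

All terms of the sum $\mu Ad=0$ are nonpositive, so $\mu$ vanishes outside $S(d)$. All terms of $\mu(Aw+q(d))=dB(\mu)d=0$ are then nonpositive too, so $\mu$ vanishes outside $J$. Thus $\mu$ solves (2.2), contrary to CQ2.

(b) If $\Lambda=\emptyset$, both numbers are infinite. Otherwise $\beta\le\alpha^*<\infty$ by (a), and it suffices to prove $\gamma=\beta$. If $\gamma>\beta$, Lemma 3.4 shows that some $M(d)$ with $d\in D$ contains a nontrivial segment. Apply Lemma 3.5 with $\xi=H(\lambda)d$ to each $\lambda$ in this segment. There are finitely many index sets, so two distinct points $\lambda,\lambda'$ yield the same $J$. By parts (ii) and (iii) of that lemma, $\mu=\lambda-\lambda'$ solves (2.2). This contradicts strong CQ2.

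(c) Let $(d,w)$ and $\mu\in U\setminus\{0\}$ satisfy (2.2). Let $e_i=1$ for $i\in J$ and $e_i=0$ otherwise, and take the objective $-e\,c^0(x)$. Then $e\in\Lambda$ and $H(\lambda)=B(\lambda-e)$. In particular $H(e)=0$, so $\beta<\infty$. The critical cone is

$$C=\{z\in X_J^\perp\mid Az\in K\},$$

and it contains $d$. For $\lambda\in\Lambda$ we have $(\lambda-e)A=0$, so (2.1) and (3.1) give

$$dH(\lambda)d=(\lambda-e)(Aw+q(d))=\lambda(Aw+q(d))\le0.$$

Thus $d\in D$. For every $s\ge0$, the vector $e+s\mu$ is a multiplier, and $H(e+s\mu)d=sB(\mu)d$ is orthogonal to $C$. Hence $e+s\mu\in M(d)$ and $\gamma=\infty$. Apply Theorem 4.3 with $a=\infty$. ∎

For $m=0$, part (a) concerns 2-regular equality constraints and should be credited to [3]. At a local solution with continuously differentiable functions, MFCQ implies both CQ2 and $\Lambda\ne\emptyset$. Hence (a) contains [15, Theorem 4.4] whenever the second derivatives at the solution exist. Combining (a) and (b) with Theorem 2.3 gives the following.

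**Corollary 4.5** (The least parameter for almost all Hessians). *For each matrix $A$ there is a null set of tuples $(B_1,\dots,B_{m+k})$ outside of which the following holds. Every problem that is twice differentiable at $0$, has these constraint derivatives, and has $0$ as a local solution satisfies $\alpha^*=\beta$. This number is finite exactly when $\Lambda\ne\emptyset$.*

**Remark 4.6.** Theorem 4.4(a) can be combined with any error bound criterion. Let $F$ be the feasible set. Call $d\neq 0$ *subregular* if, for some $\kappa$, the inequality $\operatorname{dist}(x,F)\le\kappa r(c(x))$ holds for all small $x\ne0$ with $x/|x|$ near $d/|d|$. In (a), system (2.2) need only be tested at pairs whose direction is not subregular.

Indeed, $f(x)\ge-N\operatorname{dist}(x,F)$ near a local solution, where $N$ is a Lipschitz constant of $f$. So for $\alpha\ge N\kappa$ we have $P(x,\alpha)\ge0$ at all small $x$ with direction near a subregular one. By the last assertion of Theorem 4.1, the limit direction $d$ in the proof of (a) cannot be subregular.

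**Remark 4.7.** When $C\ne\{0\}$, first derivatives alone cannot lower the classical bound $\sup_{\lambda\in\Lambda}\|\lambda\|'$. Given $\lambda\in\Lambda$, choose $y$ with $\|y\|=1$ and $\lambda y=\|\lambda\|'$, and set

$$f(x)=px-\|\lambda\|'|x|^2+|x|^4,\qquad c(x)=Ax+|x|^2y.$$

Then $P(x,\|\lambda\|')\ge f(x)+\lambda c(x)=|x|^4$. For a unit vector $d\in C$ and $t>0$, we have $P(td,\alpha)\le(\alpha-\|\lambda\|')t^2+t^4$. Hence $\alpha^*=\|\lambda\|'$.

Two examples, both with the one norm, compare our results with the earlier ones. The first shows that the gain can be arbitrarily large even under MFCQ.

**Example 4.8.** For $R>1$, consider

$$\begin{aligned}&\text{minimize}&&x_3+x_2^2,\\&\text{subject to}&&-x_3+x_1x_2\le0,\qquad R^{-2}\big(-x_3-(R-1)x_1x_2\big)\le0.\end{aligned}$$

The origin is a solution and MFCQ holds. Here $C=\{z\mid z_3=0\}$, the multipliers are $\lambda=(1-s,R^2s)$ with $0\le s\le1$, and

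$$\tfrac12zH(\lambda)z=z_2^2+(1-Rs)z_1z_2.$$

The multiplier with $s=1/R$ has dual norm $R$ and gives the form $z_2^2$. For $\alpha<R$ and small $\epsilon>0$, every member of $\Lambda_\alpha$ gives a negative value at $z=(1,-\epsilon,0)$. Hence $\beta=R$. The set $D$ consists of the nonzero multiples of $(1,0,0)$, and each $M(d)$ contains only the multiplier with $s=1/R$. Hence $\gamma=R$.

Thus $\alpha^*=R$ for every problem with these derivatives that has a local solution at the origin. Second order sufficiency fails, and the largest multiplier gives only $\alpha^*\le R^2$. The product of the Lipschitz constant of $f$ and an error bound constant is also at least $R^2$, as one sees at points violating only the second constraint.

**Example 4.9.** Consider

$$\text{minimize }x_3^2-x_2^2\quad\text{subject to}\quad x_1^2+x_2^2-x_3^2\le0,\quad -x_3\le0.$$

The origin is a solution. MFCQ and the error bound both fail, since at $(t,0,0)$ the violation is $t^2$ and the distance to the feasible set is $|t|/\sqrt2$. The second order sufficient conditions, including those of Fritz John type, fail along $(0,1,1)$.

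Nevertheless strong CQ2 holds. A nonzero solution of (2.2) would have $\mu_2=0$ and $1\in J$. This forces $d_3>0$, so that $J=\{1\}$ and $X_J=\{0\}$, whereas $B_1d\ne0$.

The multipliers are $(u,0)$ with $u\ge0$. The direction $(0,1,0)$ requires $u\ge1$ in (1.3), and $u=1$ gives a positive semidefinite Hessian. By Theorem 4.4(b), $\alpha^*=1$ for every problem with these derivatives that has a local solution at the origin.

Table 1 collects the conclusions.

| Hypothesis | Conclusion | Source |
|---|---|---|
| None | $\beta\le\alpha^*\le\gamma$ | Theorem 4.2 |
| $\beta<\infty$ | Every value in $[\beta,\gamma]$ occurs with the same derivatives | Theorem 4.3 |
| CQ2 | $\alpha^*<\infty$ if and only if $\Lambda\ne\emptyset$ | Theorem 4.4(a) |
| Strong CQ2 (almost all constraint Hessians) | $\alpha^*=\beta$ | Theorems 2.3, 4.4(b) |
| CQ2 fails | Some problem with the same constraint derivatives has $\Lambda\ne\emptyset$ and $\alpha^*=\infty$ | Theorem 4.4(c) |

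*Table 1. Conclusions at a local solution where the functions are twice differentiable, for an absolute norm.*

## References

[1] A.V. Arutyunov, E.R. Avakov and A.F. Izmailov, "Necessary optimality conditions for constrained optimization problems under relaxed constraint qualifications", *Mathematical Programming* 114 (2008) 37–68.

[2] E.R. Avakov, "Extremum conditions for smooth problems with equality-type constraints", *USSR Computational Mathematics and Mathematical Physics* 25 (1985) 24–32.

[3] E.R. Avakov, A.V. Arutyunov and A.F. Izmailov, "Exact penalties for optimization problems with 2-regular equality constraints", *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki* 48 (2008) 365–372.

[4] K. Bai, J.J. Ye and J. Zhang, "Directional quasi/pseudo-normality as sufficient conditions for metric subregularity", arXiv:1904.02772.

[5] M. Benko, M. Červinka and T. Hoheisel, "Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs", arXiv:1906.08337.

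[6] D.P. Bertsekas and A.E. Ozdaglar, "Pseudonormality and a Lagrange multiplier theory for constrained optimization", *Journal of Optimization Theory and Applications* 114 (2002) 287–343.

[7] J.F. Bonnans, "Théorie de la pénalisation exacte", *RAIRO Modélisation Mathématique et Analyse Numérique* 24 (1990) 197–210.

[8] J.V. Burke, "Calmness and exact penalization", *SIAM Journal on Control and Optimization* 29 (1991) 493–497.

[9] J.V. Burke, "An exact penalization viewpoint of constrained optimization", *SIAM Journal on Control and Optimization* 29 (1991) 968–998.

[10] M.V. Dolgopolik, "A unifying theory of exactness of linear penalty functions", arXiv:1802.00404.

[11] I. Ekeland, "On the variational principle", *Journal of Mathematical Analysis and Applications* 47 (1974) 324–353.

[12] H. Gfrerer, "First order and second order characterizations of metric subregularity and calmness of constraint set mappings", *SIAM Journal on Optimization* 21 (2011) 1439–1474.

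[13] H. Gfrerer and J.V. Outrata, "On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications", arXiv:1611.08236.

[14] V. Guillemin and A. Pollack, *Differential topology* (Prentice-Hall, Englewood Cliffs, NJ, 1974).

[15] S.-P. Han and O.L. Mangasarian, "Exact penalty functions in nonlinear programming", *Mathematical Programming* 17 (1979) 251–269.

[16] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[17] A.D. Ioffe, "Necessary and sufficient conditions for a local minimum", Parts 1–3, *SIAM Journal on Control and Optimization* 17 (1979) 245–288.

[18] A.F. Izmailov and M.V. Solodov, *Newton-type methods for optimization and variational problems* (Springer, Cham, 2014).

[19] O.L. Mangasarian and S. Fromovitz, "The Fritz John necessary optimality conditions in the presence of equality and inequality constraints", *Journal of Mathematical Analysis and Applications* 17 (1967) 37–47.

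[20] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, NJ, 1970).

[21] R.T. Rockafellar, "First- and second-order epi-differentiability in nonlinear programming", *Transactions of the American Mathematical Society* 307 (1988) 75–108.
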